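# A Short Proof of the Finite Sample Bound for Quadratic Identification Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Weyer and Campi that, with probability at least $1-\delta$, the empirical and theoretical identification costs differ by less than an explicit $\epsilon$, uniformly over a class of stable linear models. The difference between the costs is holomorphic in the model parameters. Cauchy's formula therefore bounds the supremum of its exponential by an average, and a scalar Gaussian integral bounds the mean of that average. The proof uses no net, no mixing coefficients, no union bound over lags and no quoted concentration inequality. The resulting $\epsilon$ is in closed form and is of order $N^{-1/2}$ for $N$ data points.

**Keywords:** System identification, finite sample properties, Cauchy's integral formula

## 1 Introduction

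In this paper we reprove the main result of Weyer and Campi (1999), which bounds the loss incurred when a linear model is fitted to finitely many data points. The result is stated in Section 2, where earlier proofs are also discussed, and is proved in full in Section 3.

For a single model the problem is easy, since the prediction errors form a Gaussian vector. The difficulty is to treat all models at once. We do this by admitting complex parameters in a slightly enlarged set. Uniformity then follows from Cauchy's formula, with no approximation error to control.

We first recall the setting.

### 1.1 The data generating system

The data satisfy

$$y(t)=G_0u(t)+H_0e(t),\qquad G_0=\frac{B_0}{A_0},\qquad H_0=\frac{C_0}{D_0}.$$

The input is deterministic with $|u(t)|\le U$, and the $e(t)$ are independent $\mathcal N(0,\sigma_e^2)$ variables. The four polynomials in the backward shift $q^{-1}$ have real coefficients and degree at most $n_0$.

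Each of $A_0,C_0,D_0$ is a product of $n_0$ factors $1-zq^{-1}$ with $|z|\le\eta<1$. The polynomial $B_0$ is $b_{01}q^{-1}$ times $n_0-1$ such factors with $|z|\le\mu$, and $|b_{01}|\le B$. The constants $\sigma_e,\eta,\mu,B$ are positive, and $\mu$ may exceed 1.

Weyer and Campi also assume $B\le\mu$, which we do not need. The proof applies unchanged to a system started from rest, that is, with $u(t)=e(t)=0$ for $t\le0$.

### 1.2 The models

A model is a pair $G(\theta)=B(\theta)/A(\theta)$, $H(\theta)=C(\theta)/D(\theta)$, where

$$A(\theta)=\prod_{i=1}^{n_1}(1-a_iq^{-1}),\qquad B(\theta)=b_1q^{-1}\prod_{i=2}^{n_1}(1-b_iq^{-1}),$$

$$C(\theta)=\prod_{i=1}^{n_1}(1-c_iq^{-1}),\qquad D(\theta)=\prod_{i=1}^{n_1}(1-d_iq^{-1}).$$

The vector $\theta\in\mathbb C^{4n_1}$ lists the $a_i,b_i,c_i,d_i$. Let $\mathcal P$ be the polydisc

$$|a_i|,|c_i|,|d_i|\le\eta,\qquad |b_1|\le B,\qquad |b_i|\le\mu\quad(i\ge2).$$

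The parameter set $\Theta$ is a compact subset of $\mathcal P$ on which the four polynomials have real coefficients. The true system need not be among the models.

### 1.3 The two costs

The prediction error $\varepsilon(t,\theta)=H^{-1}(\theta)\big(y(t)-G(\theta)u(t)\big)$ has a deterministic part and a noise part:

$$\varepsilon(t,\theta)=m(t,\theta)+F(\theta)e(t),\tag{1}$$

where

$$m(t,\theta)=\frac{D(\theta)}{C(\theta)}\big(G_0-G(\theta)\big)u(t),\qquad F(\theta)=\frac{D(\theta)C_0}{C(\theta)D_0}.$$

The empirical and theoretical costs are

$$V_N(\theta)=\frac1N\sum_{t=1}^N\varepsilon^2(t,\theta),\qquad \bar V_N(\theta)=\frac1N\sum_{t=1}^NE\varepsilon^2(t,\theta).\tag{2}$$

Let $\hat\theta_N$ and $\bar\theta_N$ be their respective minimisers over $\Theta$. The aim is to bound $\bar V_N(\hat\theta_N)-\bar V_N(\bar\theta_N)$.

## 2 The main result

Put

$$n=n_0+n_1,\qquad \rho=\frac{1-\eta}{n},\qquad(\tilde\eta,\tilde\mu,\tilde B)=(1+\rho)(\eta,\mu,B),$$

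and note that $\tilde\eta<\eta+\rho<1$. The constants

$$K_e=\sigma_e\left(\frac{1+\tilde\eta}{1-\tilde\eta}\right)^{n},\qquad K_u=U\tilde B\left(\frac{1+\tilde\eta}{1-\tilde\eta}\right)^{n_1}\sum_{j=0}^1\frac{(1+\tilde\mu)^{n_j-1}}{(1-\tilde\eta)^{n_j}},\qquad W=K_u^2+(1-\tilde\eta)K_e^2$$

will bound the noise gain, the mean and the power of the prediction error. Finally, for $0<\delta<1$, put

$$M=\left(1+\frac1\rho\right)^{4n_1},\qquad L=\frac1N\log\frac{2M}{\delta}.$$

**Theorem 2.1** *For every $N\ge1$, the bound*

$$\sup_{\theta\in\Theta}|V_N(\theta)-\bar V_N(\theta)|<\epsilon:=4K_e\sqrt{2WL}+4K_e^2L\tag{3}$$

*holds with probability at least $1-\delta$. With the other quantities fixed, $\epsilon\to0$ as $N\to\infty$, and $\epsilon\to\infty$ in each of the limits $\delta\to0$, $\eta\to1$, $n_0\to\infty$ and $n_1\to\infty$.*

**Theorem 2.2** *The bound $\bar V_N(\hat\theta_N)-\bar V_N(\bar\theta_N)<2\epsilon$ holds with probability at least $1-\delta$.*

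**Proof:** When (3) holds, $\bar V_N(\hat\theta_N)<V_N(\hat\theta_N)+\epsilon\le V_N(\bar\theta_N)+\epsilon<\bar V_N(\bar\theta_N)+2\epsilon$. ∎

These are Theorems 2.1 and 2.2 of Weyer and Campi (1999), with a new expression for $\epsilon$. As in their result, the confidence enters only through $\log(1/\delta)$. The rate $N^{-1/2}$ is slightly faster than theirs, because their net must be refined and their blocks lengthened as $N$ grows.

The dependence on $\eta$ is also easy to read. For $U=0$ and fixed orders, the leading term of (3) is of order $(1-\eta)^{-2n+1/2}\sqrt L$. This power of $1-\eta$ already occurs for a single model. Indeed, for $F=\big((1+\eta q^{-1})/(1-\eta q^{-1})\big)^n$, the classical limit $\frac{\sigma_e^4}{\pi}\int_{-\pi}^{\pi}|F|^4d\omega$ of $N\operatorname{Var}V_N$ is of order $(1-\eta)^{-4n+1}$.

The proof sketched by Weyer and Campi (1999) covers $\Theta$ by a net and splits the discrepancy into four terms. These are handled by continuity estimates, a bound on $\alpha$-mixing coefficients, and Bernstein inequalities for independent and for mixing sequences.

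The closest later work, and the simplest earlier proof known to us, is Campi and Weyer (2002). We describe it from memory, and nothing below relies on it. As in Ljung (1987, Appendix 2B), the discrepancy is expanded in sample covariances indexed by pairs of lags. Each covariance is split into sums of independent terms and bounded by Bernstein's inequality at a lag-dependent level. The failure probabilities are then summed over all pairs, and the levels are summed against estimates of the impulse responses. The present proof needs none of these steps.

More recent results concern different settings. Stamouli et al (2024) obtain the rate $1/N$ in expectation after a burn-in time, for identifiable classes containing the true system. Petreczky et al (2026a) give PAC-Bayesian bounds for sub-Gaussian noise, using truncation and an inequality for weakly dependent processes. Petreczky et al (2026b) give uniform bounds for nonlinear models with bounded signals.

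The ingredients of our proof are classical. Bounding the supremum of a random holomorphic function by Cauchy's formula is a device used by Biggins (1992) for branching random walks and by Watanabe (2009) for empirical processes. Averaging an exponential moment over a fixed measure on the parameters is familiar from PAC-Bayesian theory. The Gaussian calculation is the non-central form of the one in Laurent and Massart (2000, Lemma 1). The step we have not seen used for this problem is to apply Cauchy's formula to the *exponential* of the discrepancy.

## 3 Derivation of the main result

Let $\tilde{\mathcal P}=(1+\rho)\mathcal P$. Since $\tilde\eta<1$, the filters in (1) are stable for every $\theta\in\tilde{\mathcal P}$, although their coefficients may be complex. We define

$$\Delta(\theta)=V_N(\theta)-\bar V_N(\theta),\qquad\theta\in\tilde{\mathcal P},$$

by (1) and (2), keeping the squares $\varepsilon^2$ rather than $|\varepsilon|^2$. Thus $\Delta$ is complex valued, and it is real on $\Theta$.

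Let $\nu$ be the uniform probability measure on the product of the $4n_1$ boundary circles of the discs that make up $\tilde{\mathcal P}$.

**Lemma 3.1** *If $\varphi$ is continuous on $\tilde{\mathcal P}$ and holomorphic in its interior, then*

$$\sup_{\theta\in\mathcal P}|\varphi(\theta)|\le M\int|\varphi|\,d\nu.$$

**Proof:** Cauchy's formula, applied in each coordinate, gives

$$\varphi(\theta)=\int\varphi(\zeta)\prod_{j=1}^{4n_1}\frac1{1-\theta_j/\zeta_j}\,d\nu(\zeta).$$

For $\theta\in\mathcal P$ we have $|\theta_j/\zeta_j|\le1/(1+\rho)$, so each factor has modulus at most $1+1/\rho$. ∎

**Comment on Lemma 3.1.** The constant $M$ takes the place of the number of points in a net. As $\varphi$ will be an exponential, only $\log M$ enters the result. There is no discretisation error, so $\rho$ need not shrink with $N$.

The next lemma collects what we need about the filters.

**Lemma 3.2** *For $\theta\in\tilde{\mathcal P}$ and $x\in\mathbb R^N$,*

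$$E\Big|\sum_{t=1}^Nx_tF(\theta)e(t)\Big|^2\le K_e^2\|x\|^2,\qquad E|\varepsilon(t,\theta)|^2\le W.\tag{4}$$

*Almost surely, $\Delta$ is continuous on $\tilde{\mathcal P}$ and holomorphic in its interior.*

**Proof:** For a filter $F=\sum_kf_kq^{-k}$, let $\|F\|_1=\sum_k|f_k|$. This norm is submultiplicative. It equals $1+|z|$ for $1-zq^{-1}$, and $1/(1-|z|)$ for the inverse when $|z|<1$. Multiplying over the factors in (1) gives

$$\sigma_e\|F(\theta)\|_1\le K_e,\qquad|m(t,\theta)|\le K_u.$$

For each $k$, the variable $\sum_tx_te(t-k)$ has root mean square at most $\sigma_e\|x\|$. The first bound in (4) follows by the triangle inequality.

For the second bound, apply the factor $(1-c_1q^{-1})^{-1}$ of $F(\theta)$ to $e$ first. Its output has mean square at most $\sigma_e^2\sum_k\tilde\eta^{2k}\le\sigma_e^2/(1-\tilde\eta)$. The product of the remaining factors has norm at most $(1-\tilde\eta)K_e/\sigma_e$. The triangle inequality gives $E|F(\theta)e(t)|^2\le(1-\tilde\eta)K_e^2$, and adding $|m(t,\theta)|^2$ gives the bound $W$.

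Finally, fix $r\in(\tilde\eta,1)$. Expanding the denominators in geometric series shows that the $k$th coefficients of both filters in (1) are polynomials in $\theta$ and are $O(r^k)$ uniformly on $\tilde{\mathcal P}$. The sum $\sum_kr^k|e(t-k)|$ has finite mean, so it is almost surely finite. Hence, almost surely, $\varepsilon(t,\theta)$ and

$$E\varepsilon^2(t,\theta)=m^2(t,\theta)+\sum_kf_k^2(\theta)\,Ee^2(t-k)$$

are uniform limits of polynomials on $\tilde{\mathcal P}$. The same is then true of $\Delta$, which proves the last claim. ∎

It remains to consider one value of $\theta$ at a time.

**Lemma 3.3** *For $\theta\in\tilde{\mathcal P}$ and real $\lambda$ with $2|\lambda|K_e^2<1$,*

$$E\big|\exp\big(\lambda N\Delta(\theta)/2\big)\big|\le\exp\big(N\psi(\lambda)\big),\qquad\text{where}\quad\psi(\lambda)=\frac{2\lambda^2K_e^2W}{1-2|\lambda|K_e^2}.$$

**Proof:** Let $X$ and $Y$ be the real and imaginary parts of $(\varepsilon(t,\theta))_{t=1}^N$. By (4), each is a Gaussian vector with covariance at most $K_e^2I$ and expected squared norm at most $NW$.

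Write $Q(X)=\|X\|^2-E\|X\|^2$. Then $N\operatorname{Re}\Delta(\theta)=Q(X)-Q(Y)$, so by convexity

$$\big|\exp\big(\lambda N\Delta(\theta)/2\big)\big|\le\tfrac12\exp\big(\lambda Q(X)\big)+\tfrac12\exp\big(-\lambda Q(Y)\big).$$

We bound the mean of $\exp(\lambda Q(X))$. The same argument applies to the other term, since $\psi$ is even.

A rotation leaves $Q(X)$ unchanged, so we may take the coordinates $X_j$ to be independent. Their means $\xi_j$ and variances $v_j$ satisfy $v_j\le K_e^2$ and $\sum_j(v_j+\xi_j^2)\le NW$. With $s_j=2\lambda v_j\in(-1,1)$, completing the square gives

$$E\exp(\lambda X_j^2)=(1-s_j)^{-1/2}\exp\frac{\lambda\xi_j^2}{1-s_j}.$$

Since $-s-\log(1-s)=\sum_{k\ge2}s^k/k\le s^2/(2(1-|s|))$ for $|s|<1$, we obtain

$$\log E\exp\big(\lambda Q(X)\big)=\sum_j\left(\frac{-s_j-\log(1-s_j)}2+\frac{\lambda\xi_j^2s_j}{1-s_j}\right)\le\sum_j\frac{\lambda^2v_j(v_j+2\xi_j^2)}{1-|s_j|}\le N\psi(\lambda).\qquad∎$$

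**Comment on Lemma 3.3.** The rotation removes the dependence between prediction errors at different times. This is why no mixing or blocking argument is required.

**Proof of Theorem 2.1:** Let $S=\sup_{\theta\in\Theta}|\Delta(\theta)|$ and $0<\lambda<1/(2K_e^2)$. By Lemma 3.2, we may almost surely apply Lemma 3.1 to the two functions $\exp(\pm\lambda N\Delta/2)$. As $\Delta$ is real on $\Theta$, this gives

$$\exp(\lambda NS/2)\le M\sum_{\pm}\int\big|\exp\big(\pm\lambda N\Delta(\zeta)/2\big)\big|\,d\nu(\zeta).$$

By Tonelli's theorem and Lemma 3.3, the right-hand side has mean at most $2M\exp(N\psi(\lambda))$. Markov's inequality yields

$$\Pr\{S\ge\epsilon\}\le2M\exp\big(N\psi(\lambda)-N\lambda\epsilon/2\big).\tag{5}$$

Choose $1/\lambda=2K_e^2+K_e\sqrt{2W/L}$. Then

$$\frac{\psi(\lambda)}\lambda=K_e\sqrt{2WL},\qquad\frac L\lambda=2K_e^2L+K_e\sqrt{2WL},$$

so $\psi(\lambda)+L=\lambda\epsilon/2$. The right-hand side of (5) is therefore $2M\exp(-NL)=\delta$, which proves (3).

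As $N\to\infty$, we have $L\to0$ with $K_e$ and $W$ fixed, so $\epsilon\to0$. In each of the other four limits $L\to\infty$, and $\epsilon\ge4\sigma_e^2L$. ∎

## 4 Concluding remarks

We have derived the finite sample theorem of Weyer and Campi from Cauchy's formula and a Gaussian integral. The bound holds for every sample size and confidence level, and it requires no identifiability or excitation condition.

The rational form of the models entered only through Lemma 3.2. The proof therefore applies to any class of linear predictors that extends holomorphically to a larger polydisc and satisfies (4) there. Gaussianity entered only through Lemma 3.3. For another noise distribution it would suffice to bound the same exponential moment at each fixed complex parameter, since Lemma 3.1 supplies the uniformity.
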